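\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\teq}{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Reflection Variables for Simpler Convergence Analysis of Relaxed Linearized Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
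\maketitle

\begin{abstract}
Linearized augmented Lagrangian (AL) methods suit large inverse problems such as X-ray computed tomography because they never invert the system matrix. Nien and Fessler designed a relaxed linearized AL method whose ergodic duality gap bound has its linearization term divided by the relaxation parameter. However, their proof requires a long calculation with block matrices. This paper gives a short, self-contained proof of that theorem with the same constants. In terms of the sum and the difference of the multiplier error and the scaled splitting error, each subproblem contributes a difference of two squares, and relaxation is a convex combination. Convexity of the squared norm then makes the gap telescope. The argument also gives the companion bounds for simple relaxation and for general linear constraints, and it allows the relaxation parameter to equal two. A scalar example shows that the bound is attained there and is asymptotically sharp for every smaller relaxation parameter.
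\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrangian, relaxation, linearization, ergodic convergence rate, reflection.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{odel-based} image reconstruction minimizes the sum of a data-fidelity term and a regularizer. The alternating direction method of multipliers (ADMM) handles the two terms separately, and its relaxed form \cite{eckstein} is often faster when the relaxation parameter $\alpha$ is near two. In X-ray computed tomography (CT), however, the exact image update is too expensive, so one majorizes both the augmented Lagrangian (AL) penalty and the smooth part of the regularizer. The result is a linearized AL method (LALM).

Fang et al.\ \cite{fang} combined linearization with the usual relaxation. Nien and Fessler \cite{nien} observed that the linearization term in the resulting bound does not decrease with $\alpha$. They introduced a redundant constraint and relaxed it too, and their main theorem \cite[Theorem~2]{nien} states that this divides the linearization term by $\alpha$. In contrast with the relaxed primal-dual method of Chambolle and Pock \cite{chambolle}, the step size for the smooth term need not shrink as $\alpha$ approaches two.

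The proof in \cite{nien} follows the variational inequality approach of \cite{he,fang}. It uses three $3\times3$ block matrices and three preparatory lemmas, followed by the expansion of two weighted norms. Lu and Yang \cite{lu} gave a very short proof for unrelaxed ADMM by writing it as a proximal point method in a block seminorm, but they do not treat relaxation. Adona et al.\ \cite{adona} derived a similar inclusion for relaxed ADMM without an explicit gradient step and obtained ergodic residual bounds for $0<\alpha\leq2$. That inclusion holds at an auxiliary point instead of the next iterate, so their analysis again has to expand and compare block norms. Chen et al.\ \cite{chen} also reached $\alpha=2$, for a different scheme that relaxes all variables.

A second line of work views relaxed ADMM as an average of the identity and a composition of two nonexpansive reflections \cite{lions,gabay,eckstein}. Davis and Yin \cite{davis} turned this view into ergodic rates through inequalities that relate function values to successive fixed-point iterates. Their analysis is the closest in spirit to the one given here, although their relaxed ADMM has neither an explicit gradient step nor a proximity term.

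This paper proves the theorems of \cite{nien} directly in the variables on which those reflections act. The variables are classical, and the potential function turns out to be that of \cite{nien} in diagonal form. Our contribution is the derivation, which needs one optimality inequality per subproblem and one use of the convexity of $\|\cdot\|^2$. It uses no dual problem, no equivalence between algorithms, and no earlier convergence result.

Section~\ref{sec:methods} states the two algorithms and their convergence rates. Section~\ref{sec:analysis} contains the complete proof and an example that tests the constants. Section~\ref{sec:discussion} compares the argument with the original one.

\section{Relaxed linearized AL methods} \label{sec:methods}
The problem studied in \cite{nien} is
\begin{equation} \label{eq:problem}
    \min_{\bx,\bu}\ \big\{f(\bx,\bu)\teq g(\bu)+h(\bx)\big\}
    \quad\text{s.t.}\quad \bu=\bA\bx \, ,
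\end{equation}
where $h\teq\phi+\psi$, the functions $g$ and $\phi$ are closed, proper, and convex, and $\psi$ is convex and differentiable. We write $\|\cdot\|$ for the Euclidean norm, a prime for the transpose, and $\|\bx\|_{\bD}^2\teq\bx'\bD\bx$. For a fixed matrix $\bD_\psi\succeq0$, the smooth part satisfies
\begin{equation} \label{eq:majorize}
    \psi(\bx)\leq Q_\psi(\bx;\bz)\teq
    \psi(\bz)+\langle\nabla\psi(\bz),\bx-\bz\rangle+\tfrac12\|\bx-\bz\|_{\bD_\psi}^2
    \quad\text{for all }\bx,\bz \, .
\end{equation}
If $\nabla\psi$ is $L$-Lipschitz, one may take $\bD_\psi=L\bI$.

\subsection{Preliminaries}
Fix a saddle-point $(\hat\bx,\hat\bu,\hat\bmu)$ of the Lagrangian $f(\bx,\bu)-\langle\bmu,\bA\bx-\bu\rangle$. Accuracy is measured by the duality gap
\begin{equation} \label{eq:gap}
    \gap(\bx,\bu)\teq f(\bx,\bu)-f(\hat\bx,\hat\bu)-\langle\hat\bmu,\bA\bx-\bu\rangle \, ,
\end{equation}
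a convex function that we evaluate at the averages
\[
    \bx_K\teq\tfrac1K\textstyle\sum_{k=1}^K\bx^{(k)} \, , \qquad
    \bu_K\teq\tfrac1K\textstyle\sum_{k=1}^K\bu^{(k)} \, , \qquad K\geq1 \, .
\]
Both algorithms use a penalty parameter $\rho$ and the matrix $\bG\teq\bD_{\bA}-\bA'\bA$, where $\bD_{\bA}\succeq\bA'\bA$. In practice $\bD_{\bA}$ and $\bD_\psi$ are diagonal, but the analysis does not need this. As in \cite{nien}, the subproblems are understood to have minimizers, and any minimizer may be chosen. Initial values are arbitrary unless specified.

\subsection{Linearized AL methods with simple relaxation}
The first algorithm cancels the Hessian $\rho\bA'\bA$ with a proximity term:
\begin{equation} \label{eq:simple}
\begin{cases}
    \bx^{(k+1)}\in\argmin_{\bx}\big\{\phi(\bx)+Q_\psi(\bx;\bx^{(k)})-\langle\bmu^{(k)},\bA\bx\rangle
      +\tfrac\rho2\|\bA\bx-\bu^{(k)}\|^2+\tfrac\rho2\|\bx-\bx^{(k)}\|_{\bG}^2\big\} \\
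    \bu^{(k+1)}\in\argmin_{\bu}\big\{g(\bu)+\langle\bmu^{(k)},\bu\rangle
      +\tfrac\rho2\|\tilde\bu^{(k+1)}-\bu\|^2\big\} \\
    \bmu^{(k+1)}=\bmu^{(k)}-\rho\big(\tilde\bu^{(k+1)}-\bu^{(k+1)}\big) \, ,
\end{cases}
\end{equation}
where $\tilde\bu^{(k+1)}\teq\alpha\bA\bx^{(k+1)}+(1-\alpha)\bu^{(k)}$. We state the results for $0<\alpha\leq2$; the range in \cite{nien} is $0<\alpha<2$.

\begin{theorem}[{\cite[Theorem~1]{nien}}] \label{thm:simple}
For $\rho>0$ and $0<\alpha\leq2$, the iterates \eqref{eq:simple} satisfy
\[
    \gap(\bx_K,\bu_K)\leq\tfrac1K\big(A_{\bD_\psi}+B_{\rho,\bD_{\bA}}+C_{\alpha,\rho}\big) \, ,
\]
where
\begin{gather*}
    A_{\bD_\psi}\teq\tfrac12\|\bx^{(0)}-\hat\bx\|_{\bD_\psi}^2 \, , \qquad
    B_{\rho,\bD_{\bA}}\teq\tfrac\rho2\|\bx^{(0)}-\hat\bx\|_{\bG}^2 \, , \\
    C_{\alpha,\rho}\teq\tfrac1{2\alpha}\Big[\sqrt\rho\,\|\bu^{(0)}-\hat\bu\|
      +\tfrac1{\sqrt\rho}\|\bmu^{(0)}-\hat\bmu\|\Big]^2 \, .
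\end{gather*}
\end{theorem}
\begin{proof}
See Section~\ref{subsec:main}.
\end{proof}

Only the last of the three constants benefits from a larger $\alpha$.

\subsection{Linearized AL methods with Nien--Fessler relaxation}
The second algorithm appends the constraint $\bv=\bG^{1/2}\bx$, with multiplier $\bnu$, to \eqref{eq:problem} and relaxes both constraints:
\begin{equation} \label{eq:nf}
\begin{cases}
    \bx^{(k+1)}\in\argmin_{\bx}\left\{
    \begin{aligned}
      &\phi(\bx)+Q_\psi(\bx;\bx^{(k)})-\langle\bmu^{(k)},\bA\bx\rangle-\langle\bnu^{(k)},\bG^{1/2}\bx\rangle \\
      &+\tfrac\rho2\|\bA\bx-\bu^{(k)}\|^2+\tfrac\rho2\|\bG^{1/2}\bx-\bv^{(k)}\|^2
    \end{aligned}\right\} \\
    \bu^{(k+1)}\text{ and }\bmu^{(k+1)}\text{ as in \eqref{eq:simple}} \\
    \bv^{(k+1)}=\tilde\bv^{(k+1)}-\rho^{-1}\bnu^{(k)} \\
    \bnu^{(k+1)}=\bnu^{(k)}-\rho\big(\tilde\bv^{(k+1)}-\bv^{(k+1)}\big) \, ,
\end{cases}
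\end{equation}
where $\tilde\bv^{(k+1)}\teq\alpha\bG^{1/2}\bx^{(k+1)}+(1-\alpha)\bv^{(k)}$. The enlarged Lagrangian is affine in $\bv$ with slope $\bnu$, so its saddle-points have $\hat\bnu=\mathbf{0}$ in addition to $\hat\bv=\bG^{1/2}\hat\bx$. Its duality gap is therefore still \eqref{eq:gap}. The main theorem is the following.

\begin{theorem}[{\cite[Theorem~2]{nien}}] \label{thm:nf}
For $\rho>0$ and $0<\alpha\leq2$, the iterates \eqref{eq:nf} with $\bv^{(0)}=\bG^{1/2}\bx^{(0)}$ and $\bnu^{(0)}=\mathbf{0}$ satisfy
\[
    \gap(\bx_K,\bu_K)\leq\tfrac1K\big(A_{\bD_\psi}+\overline{B}_{\alpha,\rho,\bD_{\bA}}+C_{\alpha,\rho}\big) \, ,
    \quad\text{where}\quad
    \overline{B}_{\alpha,\rho,\bD_{\bA}}\teq\tfrac{\rho}{2\alpha}\|\bx^{(0)}-\hat\bx\|_{\bG}^2 \, .
\]
\end{theorem}
\begin{proof}
See Section~\ref{subsec:main}.
\end{proof}

Now two of the three constants carry the factor $1/\alpha$. This matters when $\bD_{\bA}$ is a loose majorizer, as it is in CT.

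\section{Convergence rate analysis of the relaxed LALM's} \label{sec:analysis}
Like the supplement of \cite{nien}, we treat both algorithms at once by allowing a general constraint $\bT\bx+\bB\bu=\bb$ in \eqref{eq:problem}. The saddle-point then satisfies $\bT\hat\bx+\bB\hat\bu=\bb$, and the gap is
\begin{equation} \label{eq:general_gap}
    \gap(\bx,\bu)=f(\bx,\bu)-f(\hat\bx,\hat\bu)
      -\langle\hat\bmu,\bT(\bx-\hat\bx)+\bB(\bu-\hat\bu)\rangle \, .
\end{equation}
For a proximity matrix $\bP\succeq0$, the iteration is
\begin{equation} \label{eq:general}
\begin{cases}
    \bx^{(k+1)}\in\argmin_{\bx}\big\{S_k(\bx)-\langle\bmu^{(k)},\bT\bx\rangle
      +\tfrac\rho2\|\bT\bx+\bB\bu^{(k)}-\bb\|^2\big\} \\
    \be^{(k)}=\bT\bx^{(k+1)}+\bB\bu^{(k)}-\bb \\
    \bu^{(k+1)}\in\argmin_{\bu}\big\{g(\bu)-\langle\bmu^{(k)},\bB\bu\rangle
      +\tfrac\rho2\|\alpha\be^{(k)}+\bB(\bu-\bu^{(k)})\|^2\big\} \\
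    \bmu^{(k+1)}=\bmu^{(k)}-\rho\big(\alpha\be^{(k)}+\bB(\bu^{(k+1)}-\bu^{(k)})\big) \, ,
\end{cases}
\end{equation}
with the surrogate $S_k(\bx)\teq\phi(\bx)+Q_\psi(\bx;\bx^{(k)})+\tfrac12\|\bx-\bx^{(k)}\|_{\bP}^2$.

\subsection{Preliminaries}
Set $\bD\teq\bD_\psi+\bP$ and $c\teq2/\alpha-1$, and define
\begin{equation} \label{eq:pq}
\begin{gathered}
    d^{(k)}\teq\tfrac12\|\bx^{(k)}-\hat\bx\|_{\bD}^2 \, , \\
    \bp^{(k)}\teq\bmu^{(k)}-\hat\bmu-\rho\bB(\bu^{(k)}-\hat\bu) \, , \qquad
    \bq^{(k)}\teq\bmu^{(k)}-\hat\bmu+\rho\bB(\bu^{(k)}-\hat\bu) \, .
\end{gathered}
\end{equation}
The surrogate $S_k$ is $\phi$ plus a quadratic with Hessian $\bD$. By \eqref{eq:majorize} and by the convexity of $\psi$, respectively,
\begin{equation} \label{eq:sandwich}
    h\leq S_k \qquad\text{and}\qquad S_k(\hat\bx)\leq h(\hat\bx)+d^{(k)} \, .
\end{equation}

We use the first-order optimality condition in the form familiar from proximal gradient methods (cf.\ \cite{beck}). Let $S$ be a proper convex function plus a quadratic with Hessian $\bD_S\succeq0$, and let $J$ be differentiable. If $\bz^+$ minimizes $S+J$, then for every $\bz$,
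\begin{equation} \label{eq:opt}
    S(\bz^+)-S(\bz)\leq\langle-\nabla J(\bz^+),\bz^+-\bz\rangle-\tfrac12\|\bz^+-\bz\|_{\bD_S}^2 \, .
\end{equation}
Indeed, for $\bz_t\teq\bz^++t(\bz-\bz^+)$ with $0<t<1$, minimality and convexity give
\[
    J(\bz^+)-J(\bz_t)\leq S(\bz_t)-S(\bz^+)
    \leq t\big(S(\bz)-S(\bz^+)\big)-\tfrac{t(1-t)}2\|\bz^+-\bz\|_{\bD_S}^2 \, ,
\]
and \eqref{eq:opt} follows on dividing by $t$ and letting $t\to0$.

\subsection{Main results} \label{subsec:main}
The second bound in the next theorem is the general bound in the supplement of \cite{nien}.

\begin{theorem} \label{thm:general}
For $\rho>0$, $0<\alpha\leq2$, and $\bP\succeq0$, the iterates \eqref{eq:general} satisfy
\begin{align}
    K\,\gap(\bx_K,\bu_K)
    &\leq d^{(0)}+\tfrac1{2\alpha\rho}\max\big\{\|\bp^{(0)}\|^2,\|\bq^{(0)}\|^2\big\} \label{eq:bound1} \\
    &\leq d^{(0)}+\tfrac1{2\alpha}\Big[\sqrt\rho\,\|\bB(\bu^{(0)}-\hat\bu)\|
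      +\tfrac1{\sqrt\rho}\|\bmu^{(0)}-\hat\bmu\|\Big]^2 \, . \label{eq:bound2}
\end{align}
\end{theorem}
\begin{proof}
Drop the index $k$, and write a superscript $+$ for $k+1$. In the two subproblems of \eqref{eq:general}, the terms that follow $S_k$ and $g$ have gradients $-\bT'(\bmu-\rho\be)$ at $\bx^+$ and $-\bB'\bmu^+$ at $\bu^+$. Hence \eqref{eq:opt} and \eqref{eq:sandwich} give
\begin{equation} \label{eq:two}
\begin{aligned}
    h(\bx^+)-h(\hat\bx)&\leq\langle\bmu-\rho\be,\bT(\bx^+-\hat\bx)\rangle+d-d^+ \, , \\
    g(\bu^+)-g(\hat\bu)&\leq\langle\bmu^+,\bB(\bu^+-\hat\bu)\rangle \, .
\end{aligned}
\end{equation}
Let $\br\teq\bq-2\rho\be$. Since $\be=\bT(\bx^+-\hat\bx)+\bB(\bu-\hat\bu)$, the definitions \eqref{eq:pq} yield
\begin{align*}
    \bp+\br&=2(\bmu-\rho\be-\hat\bmu) \, , & \bp-\br&=2\rho\bT(\bx^+-\hat\bx) \, , \\
    \bq^++\bp^+&=2(\bmu^+-\hat\bmu) \, , & \bq^+-\bp^+&=2\rho\bB(\bu^+-\hat\bu) \, .
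\end{align*}
Thus, when \eqref{eq:two} is inserted in \eqref{eq:general_gap}, each inner product is a difference of squares:
\begin{equation} \label{eq:squares}
    \gap(\bx^+,\bu^+)\leq d-d^+
      +\tfrac1{4\rho}\big(\|\bp\|^2-\|\br\|^2+\|\bq^+\|^2-\|\bp^+\|^2\big) \, .
\end{equation}
The multiplier update says that $\bq^+=\bq-\alpha\rho\be$, that is, $(1+c)\,\bq^+=\br+c\,\bq$. Because $c\geq0$, convexity of the squared norm gives $(1+c)\|\bq^+\|^2\leq\|\br\|^2+c\|\bq\|^2$, or
\begin{equation} \label{eq:convex}
    \|\bq^+\|^2-\|\br\|^2\leq c\|\bq\|^2-c\|\bq^+\|^2 \, .
\end{equation}
By \eqref{eq:squares} and \eqref{eq:convex},
\begin{equation} \label{eq:descent}
    \gap(\bx^+,\bu^+)\leq E-E^+ \, , \qquad
    E\teq d+\tfrac1{4\rho}\big(\|\bp\|^2+c\|\bq\|^2\big)\geq0 \, .
\end{equation}
Summing over $k=0,\ldots,K-1$ and using the convexity of $\gap$, we get $K\,\gap(\bx_K,\bu_K)\leq E^{(0)}$. This implies \eqref{eq:bound1} because $1+c=2/\alpha$, and the triangle inequality in \eqref{eq:pq} gives \eqref{eq:bound2}.
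\end{proof}

The two theorems of Section~\ref{sec:methods} follow by substitution.

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
With $\bT=\bA$, $\bB=-\bI$, $\bb=\mathbf{0}$, and $\bP=\rho\bG$, iteration \eqref{eq:general} is \eqref{eq:simple}. In \eqref{eq:bound2}, the first term is $A_{\bD_\psi}+B_{\rho,\bD_{\bA}}$ and the second is $C_{\alpha,\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
Take $\bT\bx=(\bA\bx,\bG^{1/2}\bx)$, $\bB=-\bI$, $\bb=\mathbf{0}$, and $\bP=0$, with split variable $(\bu,\bv)$, multiplier $(\bmu,\bnu)$, and loss $(\bu,\bv)\mapsto g(\bu)$. Then \eqref{eq:general} is \eqref{eq:nf}, and $d^{(0)}=A_{\bD_\psi}$. Since $\bnu^{(0)}=\hat\bnu=\mathbf{0}$, the vectors $\bp^{(0)}$ and $\bq^{(0)}$ are
\[
    \big(\bmu^{(0)}-\hat\bmu\pm\rho(\bu^{(0)}-\hat\bu),\ \pm\rho\bG^{1/2}(\bx^{(0)}-\hat\bx)\big) \, .
\]
Each has squared norm at most
\[
    \big(\|\bmu^{(0)}-\hat\bmu\|+\rho\|\bu^{(0)}-\hat\bu\|\big)^2+\rho^2\|\bx^{(0)}-\hat\bx\|_{\bG}^2
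    =2\alpha\rho\big(C_{\alpha,\rho}+\overline{B}_{\alpha,\rho,\bD_{\bA}}\big) \, ,
\]
so \eqref{eq:bound1} gives the claim.
\end{proof}

\subsection{Example: absolute value regularization}
This subsection is not part of the proof; it checks how much the proof gives away. We adapt the absolute value example that is standard for proximal methods \cite{taylor} and that appears with relaxation in \cite{liu}. Fix $K$ and $a\in[0,1]$, and consider the scalar problem
\[
    \bA=a \, , \quad \bD_{\bA}=1 \, , \quad g=\psi=0 \, , \quad \bD_\psi=0 \, , \quad
    \phi(x)=\rho s|x| \, , \quad s\teq\frac1{\alpha(K-1)+2} \, ,
\]
which has a saddle-point at the origin. Start \eqref{eq:nf} from $x^{(0)}=1$, $(u^{(0)},v^{(0)})=(a,\sqrt{1-a^2})$, and zero multipliers. The multipliers stay zero, and $(u^{(k)},v^{(k)})=z_k\,(a,\sqrt{1-a^2})$, where $z_0=1$ and
\[
    x^{(k+1)}=\argmin_x\big\{s|x|+\tfrac12(x-z_k)^2\big\} \, , \qquad
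    z_{k+1}=\alpha x^{(k+1)}+(1-\alpha)z_k \, .
\]
By induction, $z_k=1-k\alpha s\geq2s$ and $x^{(k+1)}=z_k-s$ for $0\leq k<K$. Hence $x_K=1/2$ and
\[
    \gap(x_K,u_K)=\frac{\rho}{2(\alpha K+2-\alpha)} \, ,
\]
whereas the bound in Theorem~\ref{thm:nf} is $\rho/(2\alpha K)$. The two agree when $\alpha=2$, and for each fixed $\alpha$ their ratio tends to one as $K\to\infty$. The choices $a=0$ and $a=1$ show that neither $\overline{B}_{\alpha,\rho,\bD_{\bA}}$ nor $C_{\alpha,\rho}$ can be multiplied by a factor below one that is independent of $K$.

\section{Discussion and conclusions} \label{sec:discussion}
We have proved the convergence rate theorems of \cite{nien} with their original constants and no additional hypotheses. The proof separates the two things that an iteration does. The minimizations give \eqref{eq:squares}, in which $\alpha$ does not appear. When $\bD=0$, the maps $\bp\mapsto\br$ and $\bq^+\mapsto\bp^+$ are the two classical reflections \cite{lions,davis}, centered at the solution, and \eqref{eq:squares} says that the gap is at most $1/(4\rho)$ times the squared length they lose. Relaxation gives \eqref{eq:convex}, in which the cost function does not appear, and the condition $\alpha\leq2$ says exactly that $\bq^+$ lies between $\bq$ and $\br$. The term $d$ telescopes on its own, which explains why $\bD_\psi$ needs no adjustment as $\alpha$ grows.

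Expanding $E$ in \eqref{eq:descent} gives half the squared $\mathbf{H}$-weighted distance used in the supplement of \cite{nien}. In the variables \eqref{eq:pq} this potential is visibly non-negative, so no semi-definiteness lemma is needed. The transition matrix, the four-point identity, and the comparison of block norms at an auxiliary point are replaced by \eqref{eq:squares} and \eqref{eq:convex}, and the estimate of the initial block quadratic form becomes the triangle inequality. Like the original theorems, the results concern exact gradients and a fixed $\rho$; they do not cover the ordered-subsets and continuation heuristics used for CT in \cite{nien}.

\end{document}
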